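# Convex quadratically constrained quadratic programming with factored Hessians in input-sparsity plus current matrix multiplication time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of the subproblem of the sequential quadratically constrained quadratic programming (SQCQP) method. Consider a feasible convex quadratically constrained quadratic program on a given ball, with $n$ variables and $m$ constraints, whose Hessians are given by factors having $Z$ nonzero entries in total. We present a randomized algorithm that solves it to accuracy $\varepsilon$ in $\tilde O((Z+(m+n)^\beta)\log(1/\varepsilon))$ exact real arithmetic operations. Here $\beta$ may be any number above the best current bound on the matrix multiplication exponent. The factors may have arbitrary ranks and sparsity patterns. For $m=O(n)$, the bound matches that known for one unconstrained least squares problem. If the objective is strongly convex and a Slater point is known, a primal-dual pair of the kind required by inexact SQCQP methods is obtained at the same cost, up to logarithms.

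*AMS* 2020 *Mathematics Subject Classification.* 90C20, 90C25, 90C55, 90C60.

*Key words and phrases.* Convex programming, sequential quadratically constrained quadratic programming method, sparse Hessian, randomized algorithm, arithmetic complexity

## §1. Introduction

Let $f,g_1,\dots,g_m$ be twice continuously differentiable convex functions on $\mathbf R^n$. To minimize $f$ subject to $g_i\le0$, the sequential quadratically constrained quadratic programming (SQCQP) method obtains its direction at $x_k$ from

$$(1.1)\qquad\begin{cases}\min&\nabla f(x_k)^Td+\frac12d^TB_kd\\ \text{s.t.}&g_i(x_k)+\nabla g_i(x_k)^Td+\frac{(\gamma_k)_i}{2}d^T\nabla^2g_i(x_k)d\le0\quad(i=1,\dots,m),\end{cases}$$

where $B_k$ is positive definite and $(\gamma_k)_i\in\{0,1\}$.

Fukushima, Luo and Tseng [10] proved that such a method converges globally and is free of the Maratos effect. Its drawback is the cost of (1.1). Kato, Narushima and Yabe [15] therefore accepted inexact solutions. Kato [14] added nonmonotone line searches and, as future work on large problems, proposed replacing each constraint Hessian by a sparse matrix. Tiwari and Ansary [23] recently used quasi-Newton approximations of these Hessians.

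Kato's proposal raises a basic question: if the Hessians are sparse, must (1.1) cost more than a linear program with the same numbers of variables and constraints? Sparsity is not obviously helpful, since every Hessian may have rank $n$ and their sum may be dense.

We study this question for the problem

$$(1.2)\qquad\begin{cases}\min&q_0(x)\\ \text{s.t.}&q_i(x)\le0\quad(i=1,\dots,m),\qquad\|x\|\le R,\end{cases}$$

where $q_i(x)=\|F_ix\|^2+b_i^Tx+r_i$. The matrices $F_i$ may have any number of rows. This factored form is the one used to pass (1.1) to a second order cone solver [2]. We write $Z$ for the total number of nonzero entries of $F_0,\dots,F_m$, and put $N=m+n$.

Let $\omega(a)$ be the exponent of multiplying a $k\times k^a$ matrix by a $k^a\times k$ matrix, and let $\omega=\omega(1)$. We omit logarithms and arbitrarily small powers in the following comparison.

The interior point method of Nesterov and Nemirovskii [19] solves (1.2) in $\sqrt m$ Newton steps. With sparse subspace embeddings [6], this takes $\sqrt m\,(Z+N^\omega)$ operations. The cutting plane method of Jiang, Lee, Song and Wong [11] takes $n(Z+mn)+n^3$ operations. For linear programs, Cohen, Lee and Song [8] reached $N^\omega$ for the current value of $\omega$, and Jiang, Kyng and Zöcklein [12] reached it for every value. Lee, Song and Zhang [17] extended the bound of [8] to products of low-dimensional sets, and Wei and Ye [24] extended it to second order cones. In these extensions the dimension includes every row of every $F_i$, so it can be $mn$ even for diagonal Hessians.

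In this paper, we solve every feasible problem (1.2) to high accuracy, with high probability, in

$$\tilde O(Z+N^\beta)$$

operations, where $\beta$ is any fixed number such that

$$(1.3)\qquad\beta>\max\{\omega,\ \omega(1/2)+1/4\}.$$

The second term does not increase the exponent for the present bounds. Alman et al. [3] give $\omega<2.372$ and $\omega(1/2)<2.05$. Recent preprints give $\omega\le9/4$ [20] and $\omega(1/2)=2$ (see [22, Fact 2.1]). For example, if $m=n$ and each $F_i$ has $O(n)$ nonzero entries, the bound $n^{\omega+1/2}$ above becomes $n^\omega$.

The algorithm takes $\tilde O(N)$ steps along random directions and evaluates each constraint only at selected times. The curvature part of its metric is frozen during each inner run, which avoids updates of rank $n$. The main device is a penalty that keeps each slack above a slowly decreasing fraction of its running maximum. It lets the rest of the metric change monotonically, and the inner run needs no neighborhood of a central path.

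Several ingredients come from earlier work. Delayed updates and precomputed random directions are taken from [8, 17], and the dyadic schedule from [9]. Sketches that detect changes without influencing the iterates appear in [4, 22]. Leverage weights go back to [16], and our averaging step adapts [7]. Related ideas are random steps in a barrier metric [13], summable local smoothness constants [21], step sizes that grow with running maxima [1], and long steps based on an $\ell_1$ bound for the slacks [12].

Section 2 describes the outer iteration. Section 3 presents the inner method and proves its correctness. In Section 4, we count operations, prove the main theorem and return to (1.1).

Throughout, $\|\cdot\|$ is the Euclidean norm and $\|v\|_H^2=v^THv$. Real arithmetic operations, comparisons, square roots, and Gaussian or uniform samples have unit cost. The symbol $\tilde O$ hides logarithmic factors, and $C$ denotes absolute constants.

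## §2. Centered pairs and the outer iteration

In Section 4, we reduce (1.2) to the form

$$(2.1)\qquad\min\ c^Tx\quad\text{s.t.}\quad s_j(x)\ge0\quad(j=1,\dots,m),$$

where each $s_j(x)+\|F_jx\|^2$ is affine and $\sum_jF_j^TF_j$ is positive definite. Until that reduction, $m,n,N$ refer to (2.1). Zero rows of the factors are discarded.

Let $Z_j$ be $n$ plus the number of nonzero entries of $F_j$. Evaluating $s_j$ and its gradient costs $O(Z_j)$. Put

$$\bar Z=\sum_jZ_j,\qquad w_j=1+NZ_j/\bar Z .$$

We fix an integer $\Lambda\ge C_0\log(\bar Z+N)$ and set $\Delta=N\Lambda^3$. The absolute constant $C_0$ is chosen last, so $\Lambda$ exceeds every other constant below.

For $\lambda\in\mathbf R^m$ with positive components, define

$$A(\lambda)=\sum_j\lambda_jF_j^TF_j,\qquad\tau_j(\lambda)=\lambda_j\operatorname{tr}\bigl(F_jA(\lambda)^{-1}F_j^T\bigr),\qquad\rho_j(\lambda)=\frac{w_j+\tau_j(\lambda)}{\lambda_j}.$$

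Note that $\sum_j\tau_j=n$ and $\sum_jw_j\le2N$. We use two known facts.

**(F1)** Let $\Omega$ have $\Lambda$ rows and independent $\mathcal N(0,1/\Lambda)$ entries. For a fixed $v$, the chi-square tail bound gives $\frac12\|v\|\le\|\Omega v\|\le2\|v\|$, except with probability $2e^{-\Lambda/4}$.

**(F2)** (Cohen [6].) One can sample a matrix $\Pi$ with $O(n\Lambda)$ rows and $O(\Lambda)$ nonzero entries per column such that, for a fixed $F$ with $n$ columns, $\frac23F^TF\preceq(\Pi F)^T\Pi F\preceq\frac43F^TF$, except with probability $e^{-\Lambda}$.

**Lemma 1.** *In $(\bar Z+N^\beta)\Lambda^{O(1)}$ operations, one can compute $M$ and $\tilde\tau$ such that*

$$A(\lambda)\preceq M\preceq2A(\lambda),\qquad\tau_j(\lambda)\le\tilde\tau_j\le32\tau_j(\lambda)\quad(j=1,\dots,m),$$

*except with probability $e^{-\Lambda/6}$.*

*Proof.* Apply (F2) to the stacked matrices $\sqrt{\lambda_j}F_j$, and multiply the result by $3/2$ to obtain $M$. Factor $M^{-1}=UU^T$ and put $\tilde\tau_j=8\lambda_j\|F_jU\Omega^T\|_{\rm Frob}^2$, computing $U\Omega^T$ first. The bounds follow by applying (F1) to each of the at most $\bar Z$ rows of the matrices $F_jU$. □

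We call $(x,\lambda)$ *centered for $c$* if $x$ is strictly feasible and

$$(2.2)\qquad\sum_j\lambda_js_j(y)\le c^T(y-x)+\Delta\quad\text{for every feasible }y,$$

$$(2.3)\qquad\rho_j(\lambda)\le s_j(x)\quad(j=1,\dots,m).$$

By (2.2), $c^Tx$ is within $\Delta$ of the optimal value. It therefore suffices to pass repeatedly from a centered pair for $c$ to one for $2c$.

A vector $\pi$ is *admissible* if $\pi_j\ge1$ for all $j$ and $\sum_j\pi_j\le34N$. A strictly feasible $x'$ is a *$\pi$-point for $c$* if

$$(2.4)\qquad\sum_j\pi_j\frac{s_j(y)}{s_j(x')}\le c^T(y-x')+\frac\Delta2\quad\text{for every feasible }y.$$

**Algorithm Average**

**Step 0** Set $K=\lceil\log_2(34N)\rceil$, $\pi^1=(1,\dots,1)^T$ and $k=1$.

**Step 1** Find a $\pi^k$-point $x^k$ for $c$. Set $\lambda_j^k=\pi_j^k/s_j(x^k)$.

**Step 2** Apply Lemma 1 to $\lambda^k$, and set $\pi_j^{k+1}=w_j+\tilde\tau_j$.

**Step 3** If $k<K$, increase $k$ by one and go to Step 1. Otherwise return $(\bar x,2\bar\lambda)$, where $\bar x$ and $\bar\lambda$ are the averages of the $x^k$ and the $\lambda^k$.

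**Lemma 2.** *If all estimates in Step 2 are valid, then every $\pi^k$ is admissible and $(\bar x,2\bar\lambda)$ is centered for $2c$.*

*Proof.* Admissibility follows from $\sum_j\pi_j^{k+1}\le2N+32n$. Averaging (2.4) over $k$ and multiplying by two gives (2.2) for $2c$.

For $b\ne0$, the function $1/(b^TA(\lambda)^{-1}b)=\min\{v^TA(\lambda)v:b^Tv=1\}$ is positive and concave in $\lambda$. Thus $\rho_j$ is a sum of log-convex functions, and is log-convex. Also, $s_j$ is log-concave where it is positive. Since $\rho_j(\lambda^k)/s_j(x^k)\le\pi_j^{k+1}/\pi_j^k$, we get

$$\frac{\rho_j(\bar\lambda)}{s_j(\bar x)}\le\prod_{k=1}^K\Bigl(\frac{\pi_j^{k+1}}{\pi_j^k}\Bigr)^{1/K}\le(34N)^{1/K}\le2.$$

Now (2.3) follows from $\rho_j(2\bar\lambda)=\rho_j(\bar\lambda)/2$. □

## §3. The random direction method and its correctness

In this section, we are given a centered pair $(x,\lambda)$ for $c$, a matrix $M$ as in Lemma 1, and an admissible $\pi$. We compute a $\pi$-point for $c$.

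Put $\nu_j=\lambda_js_j(x)$. Move the origin to $x$, divide each $s_j$ by its value there, and rescale $F_j$ accordingly. The constraints become

$$s_j(h)=z_j(h)-\|F_jh\|^2,\qquad z_j(h)=1-a_j^Th.$$

Condition (2.3) and Lemma 1 give

$$(3.1)\qquad\nu_j\ge w_j\ge1,\qquad\operatorname{tr}(F_jM^{-1}F_j^T)\le1,\qquad\tfrac12M\preceq\sum_j\nu_jF_j^TF_j\preceq M.$$

Let $y$ be feasible. Then $s_j(y/2)=\frac12+\frac14z_j(y)+\frac14s_j(y)$. Applying (2.2) at $0$, $y$ and $y/2$, we obtain

$$(3.2)\qquad\sum_j\nu_j\le\Delta,\qquad c^Ty\ge-\Delta,\qquad\sum_j\nu_j\bigl(2+z_j(y)\bigr)\le2\Delta_y,$$

where $\Delta_y=c^Ty+2\Delta\ge\Delta$. Note also that $\|F_jy\|^2\le z_j(y)$ and $|a_j^Ty|\le1+z_j(y)$.

Let $T$ be the smallest power of $16$ with $T\ge\Lambda^{16}\Delta$. Set

$$\alpha=\frac1{\Lambda^7\sqrt T},\qquad\sigma=\frac{8\Delta}{\alpha T},\qquad\theta=\Lambda^{-4},\qquad\mu_t=\frac1{16}\Bigl(1-\frac{400}T\Bigr)^t.$$

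Then $\log_2T\le\Lambda$ and $\alpha T\ge\Lambda\sqrt\Delta$. Moreover, $\mu_T$ is bounded below by a positive absolute constant. We use the penalty functions

$$G_j(h;u,\mu)=\Bigl(\frac{\mu\,(u+z_j(h)^2/u)}{s_j(h)}\Bigr)^\Lambda,\qquad P_j(h;u,\mu)=G_j(h;u,\mu)-\Lambda\pi_j\log s_j(h).$$

The algorithm keeps numbers $u_{j,t}\ge1$ that approximate the running maxima of the $z_j$. They define the seminorms and the metric

$$|v|_{j,t}^2=\frac{(a_j^Tv)^2}{u_{j,t}^2}+\|F_jv\|^2,\qquad H_t=M+\sum_j\frac{\nu_j}{u_{j,t}^2}a_ja_j^T.$$

To *refresh* $j$ at time $t$ means to store

$$p_{j,t}=\nabla_hP_j(h_t;u_{j,t},\mu_t),\qquad\kappa_{j,t}=\Lambda\bigl(G_j(h_t;u_{j,t},\mu_t)+\pi_j\bigr),$$

and to set the deadline of $j$ to $t+\lceil N\min\{1,\nu_j/\kappa_{j,t}\}\rceil$. At other times, $p_{j,t}$ and $\kappa_{j,t}$ keep their previous values. We write

$$p_t=c+\sum_jp_{j,t},\qquad\kappa_t=\sum_j\kappa_{j,t},\qquad\varphi(r)=\max\{-1,\min\{1,r\}\}.$$

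**Algorithm Walk**

**Step 0** Set $t=0$, $h_0=0$ and $u_{j,0}=1$. Refresh every $j$.

**Step 1** Draw $\xi_t\sim\mathcal N(0,H_t^{-1})$. Set $d_t=-\alpha\varphi(p_t^T\xi_t/\sigma)\xi_t$ and $h_{t+1}=h_t+d_t$. Increase $t$ by one.

**Step 2** *Flag* $j$ if $|h_t-h_{t-I}|_{j,t-1}\ge\theta$ for some $I\in\{1,2,4,\dots\}$ that divides $t$. Set $u_{j,t}=\max\{u_{j,t-1},z_j(h_t)\}$ for flagged $j$, and $u_{j,t}=u_{j,t-1}$ for the others.

**Step 3** If $t=T$, refresh every $j$ and return $h_T$. Otherwise refresh each $j$ that is flagged or has reached its deadline, and go to Step 1.

If a refresh meets $s_j(h_t)\le0$, we continue formally with $p_t=0$ from then on. We shall see that this happens only with small probability.

The first lemma concerns a single penalty function, so we omit the index $j$.

**Lemma 3.** *Fix $u\ge1$ and $\mu_T\le\mu\le1/16$. Suppose that $s(h)>0$, $z(h)\le2u$ and $G(h)\le2^\Lambda$. Put $p=\nabla P(h)$, $\kappa=\Lambda(G(h)+\pi)$ and $|v|^2=(a^Tv/u)^2+\|Fv\|^2$. Then $s(h)\ge\mu u/2$, and the following hold.*

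(i) *If $|v|\le\Lambda^{-2}$, then $s(h+v)\ge\mu u/4$, $\frac12\le G(h+v)/G(h)\le2$, $|p^Tv|\le\kappa$ and*

$$|P(h+v)-P(h)-p^Tv|\le C\Lambda\kappa|v|^2.$$

(ii) *If $s(y)\ge0$, then $p^T(y-h)\le3\kappa-\frac12\Lambda\pi\,s(y)/s(h)$.*

*Proof.* The bound on $s(h)$ follows from $G(h)\le2^\Lambda$.

(i) Consider $h+rv$ for $0\le r\le1$. Since $\|Fh\|^2\le2u$, the first and second derivatives of $s$ with respect to $r$ are bounded in absolute value by $5u|v|$ and $2|v|^2$. Hence $s\ge\mu u/4$ on this segment.

It follows that the first and second derivatives of $\log s$ are bounded by $C|v|$ and $C|v|^2$. The same holds for $\log(1+z^2/u^2)$. Thus $\log G$ varies by at most $C/\Lambda$. The first and second derivatives of $P$ are then bounded by $C\kappa|v|$ and $C\Lambda\kappa|v|^2$, which proves (i).

(ii) Write $s,z,G$ for the values at $h$. Put

$$X=s(y)+\|F(y-h)\|^2,\qquad\varrho=\frac s{u+z^2/u}\le\frac12.$$

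We have $-\nabla s(h)^T(y-h)=s-X$. Also $z(y)=s(y)+\|Fy\|^2\le2X+2z$. Therefore

$$\begin{aligned}p^T(y-h)&=\kappa\Bigl(1-\frac Xs\Bigr)+\Lambda G\,\frac{2z\,(z(y)-z)}{u^2+z^2}\\&\le3\kappa-\frac{\Lambda X}s\bigl(\pi+G(1-8\varrho)\bigr).\end{aligned}$$

If $\varrho\le1/8$, the last factor is at least $\pi$. Otherwise $G=(\mu/\varrho)^\Lambda\le2^{-\Lambda}$, and the factor is at least $\pi-3\cdot2^{-\Lambda}\ge\pi/2$. Since $X\ge s(y)$, (ii) follows. □

The second lemma separates a step into its mean and its noise. Let $\bar d_t$ be the conditional expectation of $d_t$ given the past. Call step $t$ *clipped* if $|p_t^T\xi_t|>\sigma$, and let $\chi_t$ be the conditional probability that it is not clipped.

**Lemma 4.** *With $\eta_t=\alpha\chi_t/\sigma$, we have*

$$(3.3)\qquad H_t\bar d_t=-\eta_tp_t,\qquad\sum_j\nu_j|\bar d_t|_{j,t}^2\le\|\bar d_t\|_{H_t}^2\le\alpha^2.$$

*There is an event $\mathcal E$ of probability at least $1-e^{-\Lambda/2}$ on which the number of unclipped steps is at most $\sum_t\chi_t+T/4$ and, for all $j$ and $0\le r<t\le T$,*

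$$(3.4)\qquad\Bigl|\sum_{k=r}^{t-1}(d_k-\bar d_k)\Bigr|_{j,t-1}\le2\Lambda^2\alpha\sqrt{t-r},\qquad\Bigl|\sum_{k=0}^{T-1}\frac{a_j^T(d_k-\bar d_k)}{u_{j,k}^2}\Bigr|\le1.$$

*Proof.* Gaussian integration by parts gives the identity in (3.3). If $\|v\|_{H_t}=1$, then $v^TH_t\xi_t$ is standard normal, so $|v^TH_t\bar d_t|\le\alpha$. Together with (3.1), this proves (3.3).

Fix $j$, and consider the martingale differences

$$X_k=\bigl(a_j^T(d_k-\bar d_k)/u_{j,k},\ F_j(d_k-\bar d_k)\bigr).$$

By (3.1), the conditional mean of $|\xi_k|_{j,k}^2$ is at most $1/\nu_j+1\le2$. Every centered Gaussian vector $\zeta$ satisfies $\|\zeta\|_{L^\Lambda}\le\sqrt\Lambda\,\|\zeta\|_{L^2}$. Hence $\|X_k\|_{L^\Lambda}\le2\alpha\sqrt{2\Lambda}$.

Burkholder's inequality for martingales in a Hilbert space [5] states that

$$\Bigl\|\sum_kX_k\Bigr\|_{L^\Lambda}\le(\Lambda-1)\Bigl\|\Bigl(\sum_k\|X_k\|^2\Bigr)^{1/2}\Bigr\|_{L^\Lambda}.$$

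For the sum over $r\le k<t$, the right side is at most $3\Lambda^{3/2}\alpha\sqrt{t-r}$. By Markov's inequality, $\|\sum_{k=r}^{t-1}X_k\|\le\Lambda^2\alpha\sqrt{t-r}$ for all $j,r,t$, except with probability $mT^2e^{-\Lambda}$.

Both bounds in (3.4) now follow by summation by parts in the first component. The weights used are $u_{j,k}/u_{j,t-1}$ and $1/u_{j,k}$, which are monotone in $k$ and lie in $(0,1]$. Finally, by Azuma's inequality, the bound on unclipped steps fails with probability at most $e^{-T/32}$. □

The third lemma shows that the flags are both sufficient and rare.

**Lemma 5.** *On $\mathcal E$, the following hold.*

(i) *If $j$ is not flagged strictly between times $r$ and $t$, then $|h_t-h_r|_{j,r}\le\Lambda^{-2}$. Moreover, $z_j(h_t)\le2u_{j,t-1}$ for all $t\ge1$.*

(ii) *For $1\le I\le t$, the indices with $|h_t-h_{t-I}|_{j,t-1}\ge\theta/4$ have total weight $\sum\nu_j\le I^2/(2T)$.*

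*Proof.* (i) The number $u_{j,k}$ is constant for $r\le k<t$. Split $[r,t-1]$ into at most $2\log_2T$ dyadic intervals. Each contributes less than $\theta$ to the seminorm. By (3.3) and (3.4), the last step contributes at most $3\Lambda^2\alpha\le\theta$. The total is at most $(2\Lambda+1)\theta\le\Lambda^{-2}$.

For the second claim, let $r$ be the last time before $t$ at which $j$ was flagged, or $0$ if there is none. Then $z_j(h_r)\le u_{j,r}=u_{j,t-1}$, and the first claim applies.

(ii) The first bound in (3.4) is at most $2\Lambda^{-5}\le\theta/8$. So each such index satisfies $|\bar v|_{j,t-1}\ge\theta/8$, where $\bar v=\sum_{k=t-I}^{t-1}\bar d_k$. The matrices $H_k$ are nonincreasing, so (3.3) gives $\sum_j\nu_j|\bar v|_{j,t-1}^2\le\alpha^2I^2$. The total weight is thus at most $64\alpha^2I^2/\theta^2\le I^2/(2T)$. □

The next lemma proves feasibility. It also shows that the decrease of $\mu_t$ forces the penalties to be small on average.

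**Lemma 6.** *On $\mathcal E$, every $h_t$ is strictly feasible, $c^Th_t\le\Delta$, and the hypotheses of Lemma 3 hold at every refresh. Furthermore,*

$$(3.5)\qquad c^Th_T\le c^Th_t+\kappa_t+C\Delta/\Lambda\quad(0\le t<T),$$

$$(3.6)\qquad\frac1T\sum_{t<T}\kappa_t\le\frac\Delta{50}+\frac{C\Delta}\Lambda,\qquad\sum_{t<T}\chi_t\ge\frac T2.$$

*Proof.* A *period* of $j$ is the interval between two consecutive refreshes of $j$. During a period, we regard the parameters $(u,\mu)$ of $P_j$ as fixed at the values used in its opening refresh. Let $G_{j,t}$ be the resulting value of $G_j$ at $h_t$, after the refreshes at time $t$.

A refresh cannot increase $G_j$. Indeed, $\mu$ decreases, and replacing $u$ by $z$ minimizes $u+z^2/u$. Let $D_t$ be $-\sum_{k<t}p_k^Td_k$ plus the total decrease of the $G_j$ caused by refreshes up to time $t$. Since $p_k^Td_k\le0$, the sequence $D_t$ is nonnegative and nondecreasing.

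We prove by induction that $h_t$ is strictly feasible and that

$$(3.7)\qquad c^Th_t\le\Delta,\qquad D_t+\sum_jG_{j,t}\le2\Delta.$$

For $t=0$, this follows from $\sum_jG_{j,0}=m8^{-\Lambda}\le1$. Suppose that it holds before time $t$. Since $2\Delta\le2^\Lambda$, Lemma 5 (i) shows that Lemma 3 (i) applies throughout every period, truncated at $t$.

In particular, $s_j(h_t)\ge\mu_T/4$. For $k<t$, we also have $\kappa_k\le\Lambda\sum_j(2G_{j,k}+\pi_j)\le5\Lambda\Delta$. By (3.2) and the induction hypothesis, $u_{j,t-1}\le\max_{k<t}z_j(h_k)\le6\Delta$, so $s_j(h_t)\le12\Delta$. Consequently,

$$(3.8)\qquad\sum_j\Lambda\pi_j|\log s_j(h_t)|\le34N\Lambda^2=34\Delta/\Lambda.$$

Consider a truncated period $[r,r+I]$ of $j$. Its deadline gives $\kappa_{j,r}I\le N\nu_j+\kappa_{j,r}\le6\Lambda\Delta\nu_j$. By (3.4),

$$|h_{r+I}-h_r|_{j,r}^2\le2I\sum_{k=r}^{r+I-1}|\bar d_k|_{j,k}^2+8\Lambda^4\alpha^2I.$$

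By Lemma 3 (i) and (3.3), the absolute values of the Taylor remainders of all these periods sum to at most

$$C\Lambda\sum_{k<t}\Bigl(\Lambda\Delta\sum_j\nu_j|\bar d_k|_{j,k}^2+\Lambda^4\alpha^2\kappa_k\Bigr)\le C\Lambda^6\alpha^2T\Delta\le\Delta/\Lambda.$$

The linear Taylor terms, together with $c^Th_t$, sum to $\sum_{k<t}p_k^Td_k$. Telescoping $c^Th+\sum_jP_j$ and using (3.8), we obtain

$$(3.9)\qquad\Bigl|c^Th_t+\sum_jG_{j,t}+D_t\Bigr|\le C\Delta/\Lambda.$$

Since $c^Th_t\ge-\Delta$, this implies (3.7) and completes the induction.

Compare (3.9) at $t$ and at $T$. As $D_T\ge D_t$ and $\sum_jG_{j,t}\le\kappa_t$, we get (3.5).

A period $[r,r+I]$ has $I\le N$. Its closing refresh therefore lowers $G_j$ by at least

$$\frac12G_{j,r}\bigl(1-e^{-400\Lambda I/T}\bigr)\ge\frac{100}T\,I\Lambda G_{j,r}.$$

These decreases sum to at most $D_T\le2\Delta$. Together with $\Lambda\sum_j\pi_j\le34\Delta/\Lambda^2$, this gives the first part of (3.6).

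A clipped step adds at least $\alpha\sigma=8\Delta/T$ to $D_T$. Hence at most $T/4$ steps are clipped, and Lemma 4 gives the second part. □

These lemmas yield the correctness of the method.

**Theorem 1.** *Let $(x,\lambda)$ be centered for $c$, let $A(\lambda)\preceq M\preceq2A(\lambda)$, and let $\pi$ be admissible. On $\mathcal E$, Algorithm Walk returns a $\pi$-point for $c$.*

*Proof.* Fix a feasible $y$, and put $S(y)=\sum_j\pi_js_j(y)/s_j(h_T)$. For every $r$, Lemmas 3 and 5 give

$$s_j(h_r)\le2u_{j,T}\le\frac4{\mu_T}s_j(h_T)\le\frac\Lambda4s_j(h_T).$$

Let $r\le t$ be the last refresh of $j$. Applying Lemma 3 (ii) at $h_r$, and Lemma 3 (i) to $h_t-h_r$, we get

$$p_{j,t}^T(y-h_t)\le4\kappa_{j,t}-2\pi_js_j(y)/s_j(h_T).$$

Summing over $j$ and using (3.5), we obtain

$$(3.10)\qquad2S(y)\le c^T(y-h_T)+p_t^T(h_t-y)+5\kappa_t+C\Delta/\Lambda.$$

We average (3.10) over $t<T$ with the weights $\eta_t$. By (3.6),

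$$(3.11)\qquad\sum_t\eta_t\ge\frac{\alpha T}{2\sigma}=\frac{\alpha^2T^2}{16\Delta}.$$

Each normalized weight is thus at most $2/T$. So the weighted average of $5\kappa_t$ is at most $\Delta/5+C\Delta/\Lambda$.

It remains to bound the terms involving $p_t$. By (3.3),

$$(3.12)\qquad\sum_t\eta_tp_t^T(h_t-y)=\sum_t\bar d_t^T(My-H_th_t)+\sum_j\nu_j(a_j^Ty)\sum_t\frac{a_j^T\bar d_t}{u_{j,t}^2}.$$

From (3.1), (3.2) and $|a_j^Th_t|\le2u_{j,t}$, we have $\|y\|_M^2\le4\Delta_y$ and $\|h_t\|_{H_t}^2\le16\Delta$. The first sum on the right is therefore at most $6\alpha T\sqrt{\Delta_y}$.

For the second sum, fix $j$ and write $z_t=z_j(h_t)$ and $u_t=u_{j,t}$. Summation by parts gives

$$-\sum_{t<T}\frac{a_j^Td_t}{u_t^2}=\frac{z_T}{u_{T-1}^2}-1+\sum_{t=1}^{T-1}z_t\Bigl(\frac1{u_{t-1}^2}-\frac1{u_t^2}\Bigr).$$

Here $u_t$ is nondecreasing and $0<z_t\le2u_{t-1}$. Each term of the last sum thus lies between $0$ and $4(1/u_{t-1}-1/u_t)$, and the whole expression lies in $[-1,3]$. By (3.4), the inner sum in (3.12) has absolute value at most $4$. By (3.2), the second sum in (3.12) is then at most $8\Delta_y$.

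Using (3.11) and $\alpha T\ge\Lambda\sqrt\Delta$, we conclude that the weighted average of $p_t^T(h_t-y)$ is at most $C\Delta_y/\Lambda$. With $\epsilon=C/\Lambda$, the average of (3.10) becomes

$$2S(y)\le c^T(y-h_T)+\frac\Delta5+\epsilon\Delta_y\le(1+\epsilon)c^T(y-h_T)+\frac\Delta2,$$

where we used $c^Th_T\le\Delta$. Dividing by $1+\epsilon\le2$ gives (2.4). □

## §4. Arithmetic complexity

In this section, we implement Algorithm Walk and prove the main theorem.

The function $\omega(a)$ is convex [18]. By (1.3), it follows that $\omega(a)+(1-a)/2<\beta$ on $[1/2,1]$. Applying this on a sufficiently fine finite grid of exponents, we can multiply a $T\times k$ matrix by a $k\times T$ matrix in

$$(4.1)\qquad O\bigl(T^\beta\sqrt{k/T}\bigr)\ \text{operations}\qquad(\sqrt T\le k\le T).$$

By block recursion, a positive definite $k\times k$ matrix can be inverted and factored in $O(k^\beta)$ operations. Let $J$ be the matrix with rows $a_j^T$.

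**Lemma 7.** *Let $E$ be a fixed matrix with $n$ columns and at most $T$ rows, including the rows of $J$. The directions of Algorithm Walk can be sampled so that, on $\mathcal E$, all vectors $E\xi_t$ are produced in $O(T^\beta\log T)$ operations.*

*Proof.* We maintain $Q=EH_t^{-1}J^T$ and an array $\Xi$ with one column for each step. Initially, these columns are $E$ times independent $\mathcal N(0,H_0^{-1})$ vectors. Initialization costs $O(T^\beta)$.

Suppose that $u_j$ increases for the $k$ indices in a set $\mathcal S$. Then $H$ becomes $H_+=H-J_{\mathcal S}^TDJ_{\mathcal S}$ with a positive diagonal matrix $D$. Since $H_+\succeq M$ is positive definite, so is $D^{-1}-J_{\mathcal S}H^{-1}J_{\mathcal S}^T$. Write the inverse of the latter as $WW^T$. By Woodbury's formula,

$$H_+^{-1}=H^{-1}+UU^T,\qquad U=H^{-1}J_{\mathcal S}^TW.$$

We compute $W$ and $EU$, which contains $JU$, from $k$ columns of $Q$. The updates are

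$$Q_+=Q+(EU)(JU)^T,\qquad\Xi_+=\Xi+(EU)\Gamma,$$

where $\Gamma$ is a new $k\times T$ standard Gaussian matrix. The Gaussian variables belonging to column $t$ have no influence before step $t$. Given the past, this column is therefore $E\xi_t$ with $\xi_t\sim\mathcal N(0,H_t^{-1})$.

Let $I(t)$ be the largest power of two dividing $t$. Since $\nu_j\ge1$, Lemma 5 (ii) bounds the rank of the update at time $t$ by $\frac23I(t)^2/T$. In particular, updates occur only at multiples of $\sqrt T$.

Call the multiples of $T^{3/4}$ *major* times. Between major times, we keep the updates as pending pairs of factors. Their total rank is at most

$$\sum_{I=1,2,4,\dots;\ I<T^{3/4}}\frac{T^{3/4}}I\cdot\frac{I^2}T\le\sqrt T.$$

At a multiple of $\sqrt T$ that is not major, we need at most $\sqrt T$ columns of $Q$, the new factors, and the next $\sqrt T$ columns of $\Xi$. These require $O(\sqrt T)$ operations on square blocks of order $\sqrt T$. Over all such times, the cost is $O(T^{1+\beta/2})=O(T^\beta)$.

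At a major time $t$, we apply the pending updates and then the current update to the whole arrays. By (4.1), this costs $O(T^{\beta-1}I(t))$. Each value $I$ occurs at most $T/I$ times, so the total is $O(T^\beta\log T)$. □

The next lemma finds the flags without reading all the factors at each step.

**Lemma 8.** *Under the hypotheses of Theorem 1, a $\pi$-point for $c$ can be computed in $(\bar Z+N^\beta)\Lambda^{O(1)}$ operations, except with probability $e^{-\Lambda/6}$.*

*Proof.* Draw matrices $\Omega_j$ as in (F1). Let $E$ consist of the identity matrix, $J$ and all the $\Omega_jF_j$. Forming $E$ costs $O(\Lambda\bar Z)$. Lemma 7 lets us maintain $Eh_t$, and hence $h_t$, with $O(T)$ further operations per step.

For each displacement $v=h_t-h_{t-I}$ in Step 2, call $j$ a *candidate* if

$$(a_j^Tv/u_{j,t-1})^2+\|\Omega_jF_jv\|^2\ge\theta^2/4.$$

We perform the exact test of Step 2 only for candidates. There are fewer than $2T$ displacements, so finding the candidates costs $O(T^2)$.

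The run that performs all exact tests is independent of the $\Omega_j$. Except with probability $4mTe^{-\Lambda/4}$, (F1) therefore holds for all vectors $F_jv$ of that run. In this case every flagged index is a candidate, and the two runs coincide by induction. Moreover, every candidate satisfies $|v|_{j,t-1}\ge\theta/4$.

An exact test or a refresh of $j$ costs $O(Z_j)=O(\nu_j\bar Z/N)$, by (3.1). It remains to sum the weights $\nu_j$ over these operations.

By Lemma 5 (ii), the candidates contribute at most $\sum_I(T/I)I^2/(2T)\le T$. A period $[r,r+I]$ that ends at its deadline satisfies $\nu_j\le I(\nu_j+\kappa_{j,r})/N$. By (3.2) and (3.6), such periods contribute at most

$$\sum_{t<T}(\Delta+\kappa_t)/N=O(\Lambda^3T).$$

The refreshes at times $0$ and $T$ contribute at most $2\Delta$. Since $T=O(N\Lambda^{19})$, the bound follows. □

We now obtain the main result, in which $m,n,N,Z$ again refer to (1.2).

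**Theorem 2.** *Fix $\beta$ satisfying* (1.3). *Suppose that problem* (1.2) *is feasible, with optimal value $q_*$. Suppose that a number $V$ is given such that $|q_i(x)|\le V$ for $\|x\|\le R$ and $i=0,\dots,m$. Let $0<\varepsilon\le V$ and $0<\delta<1/2$, and put $L=\log(2NV/\varepsilon)$. A randomized algorithm returns, with probability at least $1-\delta$, a point $x$ such that*

$$\|x\|\le R,\qquad q_0(x)\le q_*+\varepsilon,\qquad q_i(x)\le\varepsilon\quad(i=1,\dots,m).$$

*The number of operations is at most*

$$(Z+N^\beta)\,L\,\log^{O(1)}\bigl((Z+N)L/\delta\bigr).$$

*Proof.* Introduce variables $\zeta_0,\zeta_1$, and put $\Theta=3V/\varepsilon$. We minimize $\zeta_0+\Theta\zeta_1$ subject to nonnegativity of the functions

$$\zeta_0-q_0(x),\quad\zeta_1-q_i(x)\ \ (1\le i\le m),\quad\zeta_1,\quad R^2-\|x\|^2,\quad9V^2-\zeta_0^2,\quad9V^2-\zeta_1^2.$$

This problem has the form (2.1), with $n+2$ variables, $m+5$ constraints and $\bar Z=O(Z+N^2)$. Its optimal value is at most $q_*$. Take $\Lambda$ to be a sufficiently large multiple of $\log((Z+N)L/\delta)$, and let

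$$c=\frac{(0,1,\Theta)}{6V(1+\Theta)},\qquad x^0=(0,2V,2V).$$

Every feasible $y$ satisfies $s_j(y)\le4s_j(x^0)$ and $|c^T(y-x^0)|\le1$. So $x^0$ is a $\pi$-point for $c$, for every admissible $\pi$. Using $x^0$ in Step 1 of Algorithm Average, we obtain a centered pair for $2c$.

We then repeat Algorithm Average. In each repetition, all the $\pi$-points are computed by Algorithm Walk from the centered pair returned by the previous repetition. By Lemma 2, after $k$ repetitions we have a centered pair for $2^kc$. Its point satisfies

$$\zeta_0+\Theta\zeta_1\le q_*+6V(1+\Theta)\Delta2^{-k}\le q_*+\varepsilon$$

for some $k=O(L+\log\Lambda)$. Since $\zeta_1\ge0$, we get $q_0(x)\le q_*+\varepsilon$. Since $\zeta_0\ge-V$, we get $\Theta\zeta_1\le3V$, and hence $q_i(x)\le\zeta_1\le\varepsilon$.

Lemmas 1 and 8 are used $O(k\log N)$ times, with new random numbers each time. A union bound gives the probability, and summing their costs gives the operation count. A run that exceeds this count is stopped. □

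Finally, we treat subproblem (1.1), which has no ball constraint and also requires multipliers.

**Theorem 3.** *Consider* (1.2) *without the ball constraint. Suppose that numbers $\vartheta,\varsigma>0$ and a point $\hat x$ are given with $\nabla^2q_0\succeq\vartheta I$ and $q_i(\hat x)\le-\varsigma$ for $i=1,\dots,m$. Let $x_*$ be the solution, and let $\bar\varepsilon>0$. Let $\mathcal K\ge2$ bound $Z$, $N$, $1/\vartheta$, $1/\varsigma$, $1/\bar\varepsilon$, $\|\hat x\|$ and the absolute values of the data. With the probability and operation count of Theorem 2 for $L=O(\log\mathcal K)$, one can find $(x,\lambda)$ such that $\|x-x_*\|\le\bar\varepsilon$ and, for $i=1,\dots,m$,*

$$(4.2)\qquad\Bigl\|\nabla q_0(x)+\sum_{j=1}^m\lambda_j\nabla q_j(x)\Bigr\|\le\bar\varepsilon,\qquad|\lambda_iq_i(x)|\le\bar\varepsilon,\qquad q_i(x)\le0,\qquad\lambda_i\ge0.$$

*Proof.* Strong convexity gives $\|x_*-\hat x\|\le2\|\nabla q_0(\hat x)\|/\vartheta$. We can thus choose $R,V\le\mathcal K^{O(1)}$ so that the ball contains both points. Let $\tilde x$ be the output of Theorem 2 for some $\varepsilon\le\varsigma$. Then $x=(1-\varepsilon/\varsigma)\tilde x+(\varepsilon/\varsigma)\hat x$ is feasible, and

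$$\tfrac\vartheta2\|x-x_*\|^2\le q_0(x)-q_*\le\varepsilon(1+2V/\varsigma).$$

By the Slater condition, there is an optimal multiplier $\lambda_*$ with $\|\lambda_*\|_1\le2V/\varsigma$. Choose $\varepsilon=\mathcal K^{-C}$ with $C$ sufficiently large. Then $\|x-x_*\|\le\bar\varepsilon$, and $\lambda_*$ satisfies the linear inequalities

$$\Bigl\|\nabla q_0(x)+\sum_j\lambda_j\nabla q_j(x)\Bigr\|_\infty\le\frac{\bar\varepsilon}{2\sqrt n},\qquad-\lambda_iq_i(x)\le\frac{\bar\varepsilon}2,\qquad\lambda\ge0.$$

This system has $m$ variables and $O(N)$ inequalities. Apply Theorem 2 to it with zero objective, radius $2V/\varsigma$ and sufficiently small accuracy $\mathcal K^{-C}$. Replacing negative components of the output by zero gives (4.2). □

**Remark 1.** For subproblem (1.1), conditions (4.2) imply the practical acceptance tests (4.1)–(4.4) of [14]. Suppose that the exact direction $d_*$ is nonzero and that the tolerances $\varepsilon_1,\varepsilon_2$ of [14] are positive. Then the output also satisfies the theoretical tests (2.3)–(2.6) of [14] whenever

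$$\bar\varepsilon\le\min\{\|d_*\|/2,\ \varepsilon_1\|d_*\|/2,\ \varepsilon_2\|d_*\|^2/4\}.$$

## §5. Concluding remarks

We have shown that a convex quadratically constrained quadratic program with factored Hessians can be solved within the current bound for a linear program of dimension $m+n$, plus a term nearly linear in the size of the factors. In this sense, keeping the curvature of every constraint adds little more than the cost of reading it.

The result has three limitations. First, the factors are part of the input. They are cheap to obtain when the functions are sums of convex elements that depend on few variables, but for general Hessians the cost of factorization must be added. Second, we count exact real operations and do not bound the bit length. Third, the constants and logarithmic factors are very large, and we make no claim about practical speed.

It remains open whether the same bound holds for sparse Hessians given entry by entry, and whether $N^\beta$ can be replaced by $mn+n^\beta$ when $m$ is much larger than $n$.
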